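# A short proof of second-order sufficient conditions for the optimal control of non-smooth, semilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two second-order sufficiency theorems of L. M. Betz for optimal control problems governed by a semilinear parabolic equation with a monotone, locally Lipschitz continuous, directionally differentiable nonlinearity. The hypotheses are those of Betz: strong stationarity, convexity or concavity of the nonlinearity and a matching sign of the adjoint state on uniform neighborhoods of the kinks, $C^2$-regularity away from the kinks, and a positivity condition on the Hessian of the Lagrangian. Beyond the known theory of the state equation, the proof needs an elementary $L^q$-energy inequality, the classical Gronwall lemma and the Aubin–Lions lemma. One argument yields both theorems.

**Key words.** Optimal control of PDEs, non-smooth optimization, second-order sufficient conditions, quadratic growth, maximal parabolic regularity

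**AMS subject classifications.** 49K20, 35K58, 49J52

## 1. Introduction

We study sufficient conditions for local optimality in the problem

$$
\left.\begin{aligned}
\min_{u\in L^r(0,T;L^2(\Omega))}\quad & J(y,u)\\
\text{s.t.}\quad & \dot y+Ay+f(y)=Bu\quad\text{a.e. in }(0,T),\qquad y(0)=0.
\end{aligned}\right\}\tag{P}
$$

Here $J$ is smooth, $A$ has maximal parabolic regularity in $W^{-1,q}(\Omega)$, and $f$ may have countably many kinks. The data are specified in Assumption 2.1. Two features make (P) difficult. The control-to-state map is in general only directionally differentiable. Moreover, growth of the objective is measured in the space-time $L^2$-norm of the control, and this norm does not bound the state uniformly.

For smooth equations, second-order sufficient conditions (SSC) are surveyed in [5]. SSC with sign conditions on dual variables were obtained for the obstacle problem in [10, 6] and for static elastoplasticity in [3]. No-gap conditions for non-smooth elliptic equations, under structural assumptions on the state, are given in [7, 12]. For (P) itself, Meyer and Susu [11] analyzed the state equation and derived strong stationarity. Betz [2, Theorems 4.13 and 4.16] then proved that a strongly stationary point has quadratic growth if the kinks are compatible with the adjoint state (Assumption 4.1 below) and one of two second-order conditions holds (Assumption 4.3 below). We know of no other proof of these two theorems.

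The proof in [2] rests on an extended Bouligand-differentiability theorem for the control-to-state map. That theorem is derived from semigroup estimates between interpolation spaces and a singular Gronwall inequality. It is then used, together with an improved integrability of the adjoint state, to expand the objective in terms of the linearized state.

We estimate the objective in terms of the difference quotients of the states themselves. An $L^q$-energy inequality shows that they are bounded in $C([0,T];L^q(\Omega))$. Since $q$ exceeds the space dimension, their squares can then be paired with the adjoint state in its given regularity. The first derivative of $J$ along the quotients is trapped between two bounded sequences. This one chain of inequalities shows both that the limit direction is critical and that the Hessian is asymptotically nonpositive. The result, Theorem 4.5, contains both theorems of Betz with no additional hypothesis.

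Several ingredients are borrowed. The hypotheses, the testing of the state equation with the adjoint state, and the sign argument at the kinks are due to [2]. The contradiction scheme follows [10, 3, 2] and [6, Theorem 3.3], and its last step is the usual Legendre form argument [4]. Limits of difference quotients along weakly convergent directions appear for elliptic problems in [6] and [12, Proposition 3.1]. A second-order analysis on control-state pairs is carried out for smooth elliptic equations in [14]. The chain rule for the $L^q$-norm is also a known device; see [9] for a stochastic version on the whole space.

Section 2 lists the assumptions and the results we quote. Section 3 treats the difference quotients, and Section 4 contains the main theorem.

**Notation.** Let $T>0$, let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and put $Q:=(0,T)\times\Omega$. For a measurable set $\Gamma_D\subset\partial\Omega$, the space $W^{1,q}_D(\Omega)$ is the $W^{1,q}$-closure of the restrictions to $\Omega$ of those $\psi\in C_0^\infty(\mathbb R^n)$ whose support does not meet $\Gamma_D$. A prime on an exponent denotes its conjugate. We write

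$$
V:=W^{1,q}_D(\Omega),\qquad X:=W^{-1,q}(\Omega):=W^{1,q'}_D(\Omega)^*,\qquad U:=L^r(0,T;L^2(\Omega)),
$$

$$
\mathbb W^s:=\{w\in W^{1,s}(0,T;X)\cap L^s(0,T;V): w(0)=0\},\qquad \mathbb W:=\mathbb W^2 .
$$

The reflexive space $\mathbb W$ is normed by $\|w\|_{\mathbb W}^2=\int_0^T(\|\dot w\|_X^2+\|w\|_V^2)\,dt$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $c,C$ are generic constants. The directional derivative of $f$ is $f'(v;s)$, and $f'_\pm(v):=\pm f'(v;\pm1)$.

## 2. Standing assumptions and known results

The following hypotheses are those of [2, Assumption 2.1]. They are in force throughout.

**Assumption 2.1.**

1. The exponents are finite and satisfy $n<q\le 2n/(n-2)$ and $r>2q/(q-n)$.
2. $A$ is a closed linear operator in $X$ with domain $V$ and $0\notin\sigma(A)$. For each $g\in L^r(0,T;X)$, the equation $\dot w+Aw=g$ has a unique solution $w\in\mathbb W^r$.
3. $f:\mathbb R\to\mathbb R$ is monotone increasing, Lipschitz continuous on bounded sets, and directionally differentiable. The set $\mathcal N$ of points where $f$ is not differentiable is at most countable.
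4. $B\in\mathcal L(L^2(\Omega),(X,V)_{\varsigma,\infty})$ for some $\varsigma\in(0,1/2)$. In particular, $B\in\mathcal L(L^2(\Omega),X)$.
5. $J:L^2(0,T;V)\times L^2(Q)\to\mathbb R$ is twice continuously Fréchet-differentiable.

Note that $q>2$ and $r>2$. The Sobolev embedding theorem gives

$$
V\hookrightarrow L^\infty(\Omega),\qquad L^2(\Omega)\hookrightarrow X,\qquad W^{1,q'}_D(\Omega)\hookrightarrow L^{q/(q-2)}(\Omega).\tag{2.1}
$$

The last embedding holds because $1/q'-1/n<1-2/q$, which is equivalent to $q>n$.

We quote three results, all of which are also used in [2]. The first concerns the state equation.

**Proposition 2.2** ([11, Proposition 2.11, Lemma 3.3, Theorem 3.4]). *For each $u\in U$, the state equation has a unique solution $S(u)\in\mathbb W^r$. The map $S:U\to\mathbb W^r$ is Lipschitz continuous on bounded sets and directionally differentiable. For $h\in U$, the derivative $\eta=S'(u;h)$ solves $\dot\eta+A\eta+f'(S(u);\eta)=Bh$.*

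Here $\mathbb W^r\hookrightarrow L^\infty(Q)$. Indeed, $\mathbb W^r\hookrightarrow C([0,T];(X,V)_{1-1/r,r})$ by [1, Theorem III.4.10.2], and $(X,V)_{\theta,\infty}\hookrightarrow L^\infty(\Omega)$ for some $\theta<1-1/r$ by [11, Section 6]. Thus $S:U\to L^\infty(Q)$ is continuous.

Second, maximal parabolic regularity does not depend on the time exponent, and solutions are given by the variation-of-constants formula [8]. Hence $\partial_t+A:\mathbb W\to L^2(0,T;X)$ is an isomorphism, and a solution on $(0,t)$ depends only on the right-hand side on $(0,t)$. Replacing the right-hand side by zero after time $t$, we obtain

$$
\int_0^t\big(\|\dot w\|_X^2+\|w\|_V^2\big)\,d\tau\le C\int_0^t\|\dot w+Aw\|_X^2\,d\tau\qquad\forall\,w\in\mathbb W,\ t\in[0,T].\tag{2.2}
$$

Third, since $V$ embeds compactly into $L^q(\Omega)\hookrightarrow X$, the Aubin–Lions lemma [13, Corollary 4] shows that $\mathbb W$ embeds compactly into $L^2(0,T;L^q(\Omega))$.

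Finally, the functions in $C^1([0,T];V)$ that vanish at $t=0$ are dense in $\mathbb W^s$ for $1<s<\infty$. To see this, extend by zero to negative times and convolve in time with mollifiers supported in $(0,1/j)$.

## 3. Difference quotients of the control-to-state operator

This section shows that difference quotients of $S$, normalized in $L^2(Q)$, accumulate at solutions of the linearized equation. We start with the energy inequality.

**Lemma 3.1.** *Every $w\in\mathbb W$ belongs to $C([0,T];L^q(\Omega))$, and*

$$
\|w(t)\|_q^2\le C\int_0^t\big(\|\dot w\|_X^2+\|w\|_V^2\big)\,d\tau\qquad\forall\,t\in[0,T].\tag{3.1}
$$

*Proof.* The function $\Phi(s):=|s|^{q-2}s$ is of class $C^1$, and it maps $V$ into $V\subset W^{1,q'}_D(\Omega)$. Indeed, let $\psi_j\to v$ be an approximating sequence from the definition of $V$; it converges uniformly by (2.1). Choose polynomials $P_j$ with $P_j(0)=0$ that tend to $\Phi$ in $C^1$ on bounded intervals. Then $P_j(\psi_j)$ is smooth, its support lies in that of $\psi_j$, and $P_j(\psi_j)\to\Phi(v)$ in $W^{1,q}(\Omega)$.

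Since $\nabla\Phi(v)=(q-1)|v|^{q-2}\nabla v$ and $1/q'=(q-2)/q+1/q$, Hölder's inequality gives

$$
\|\Phi(v)\|_{W^{1,q'}(\Omega)}\le c\,\|v\|_q^{q-2}\|v\|_V .
$$

For $w\in C^1([0,T];V)$ with $w(0)=0$ it follows that

$$
\frac{d}{dt}\|w\|_q^q=q\int_\Omega\dot w\,\Phi(w)\,dx\le c\,\|w\|_q^{q-2}\,\|\dot w\|_X\|w\|_V .
$$

With $\mu:=\max_{[0,t]}\|w\|_q$, integration yields $\mu^q\le c\,\mu^{q-2}\int_0^t\|\dot w\|_X\|w\|_V\,d\tau$. This proves (3.1) for such $w$, and the assertion follows by density. ∎

**Corollary 3.2.** *Let $0\le m\in L^1(0,T;L^{q/(q-2)}(\Omega))$. Then $\int_Q m\,w^2\le C_m\|w\|_{\mathbb W}^2$ for all $w\in\mathbb W$. If $w_k\rightharpoonup w$ in $\mathbb W$, then $\int_Q m\,(w_k-w)^2\to0$.*

*Proof.* Hölder's inequality gives $\int_Q m\,w^2\le\int_0^T\|m(t)\|_{q/(q-2)}\|w(t)\|_q^2\,dt$, so the bound follows from (3.1). Now let $w_k\rightharpoonup w$. By (3.1), $\|w_k(t)-w(t)\|_q$ is bounded uniformly in $k$ and $t$. By the Aubin–Lions lemma, every subsequence has a further subsequence along which it tends to zero for a.a. $t$. Dominated convergence finishes the proof. ∎

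**Lemma 3.3.** *Let $w\in\mathbb W$ and $g\in L^2(0,T;X)$ satisfy $\dot w+Aw+\xi=g$, where $\xi$ is measurable and $|\xi|\le L|w|$ a.e. in $Q$. Then $\|w\|_{\mathbb W}\le C_L\|g\|_{L^2(0,T;X)}$.*

*Proof.* Let $E(t)$ denote the left-hand side of (2.2). By (3.1), $\|\xi(t)\|_X^2\le cL^2\|w(t)\|_q^2\le cL^2E(t)$. Hence (2.2) gives

$$
E(t)\le C\|g\|_{L^2(0,T;X)}^2+CL^2\int_0^tE(\tau)\,d\tau,
$$

and Gronwall's lemma applies. ∎

From now on we fix $\bar u\in U$ and put $\bar y:=S(\bar u)$ and $M:=\|\bar y\|_{L^\infty(Q)}+1$. Let $\hat f$ be the continuous function that equals $f$ on $[-M,M]$ and is constant on either side of this interval. It has a global Lipschitz constant $L$. Therefore $s\mapsto f'(\bar y;s)=\hat f'(\bar y;s)$ is $L$-Lipschitz a.e. in $Q$, and it vanishes at $s=0$.

For $h\in L^2(Q)$ consider the linearized equation

$$
\dot\eta+A\eta+f'(\bar y;\eta)=Bh,\qquad\eta\in\mathbb W.\tag{3.2}
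$$

By Lemma 3.3, solutions $\eta_1,\eta_2$ with data $h_1,h_2$ satisfy $\|\eta_1-\eta_2\|_{\mathbb W}\le C\|h_1-h_2\|_{L^2(Q)}$. For $h\in U$, a solution is $S'(\bar u;h)$. Since $U$ is dense in $L^2(Q)$, equation (3.2) has a unique solution for every $h\in L^2(Q)$. As in [2], we denote it by $S^{\bar u}h$. Clearly $S^{\bar u}0=0$.

**Proposition 3.4.** *Let $u_k\in U\setminus\{\bar u\}$ and $y_k:=S(u_k)$ satisfy $\sigma_k:=\|u_k-\bar u\|_{L^2(Q)}\to0$ and $\|y_k-\bar y\|_{L^\infty(Q)}\le1$. Put*

$$
h_k:=\frac{u_k-\bar u}{\sigma_k},\qquad z_k:=\frac{y_k-\bar y}{\sigma_k}.
$$

*Then there is $h\in L^2(Q)$ such that, along a subsequence,*

$$
h_k\rightharpoonup h\ \text{ in }L^2(Q),\qquad z_k\rightharpoonup S^{\bar u}h\ \text{ in }\mathbb W,\qquad z_k-S'(\bar u;h_k)\to0\ \text{ in }\mathbb W.
$$

*Proof.* Define $F_k(w):=\big(\hat f(\bar y+\sigma_kw)-\hat f(\bar y)\big)/\sigma_k$. Subtracting the state equations gives

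$$
\dot z_k+Az_k+F_k(z_k)=Bh_k,\qquad |F_k(z_k)|\le L|z_k|.\tag{3.3}
$$

By Lemma 3.3, $\{z_k\}$ is bounded in $\mathbb W$. Along a subsequence, $h_k\rightharpoonup h$ in $L^2(Q)$ and $z_k\rightharpoonup\eta$ in $\mathbb W$, so that $z_k\to\eta$ in $L^2(Q)$. We have

$$
|F_k(z_k)-f'(\bar y;\eta)|\le L|z_k-\eta|+|F_k(\eta)-f'(\bar y;\eta)|.
$$

The last term tends to zero a.e. in $Q$ and is bounded by $2L|\eta|$. Hence $F_k(z_k)\to f'(\bar y;\eta)$ in $L^2(Q)$. Passing to the limit in (3.3) shows that $\eta=S^{\bar u}h$.

Finally, put $\eta_k:=S'(\bar u;h_k)$ and $w_k:=z_k-\eta_k$. Then

$$
\dot w_k+Aw_k+\big[f'(\bar y;z_k)-f'(\bar y;\eta_k)\big]=f'(\bar y;z_k)-F_k(z_k).
$$

The bracket is bounded in modulus by $L|w_k|$. Both terms on the right tend to $f'(\bar y;\eta)$ in $L^2(Q)$. Lemma 3.3 gives $w_k\to0$ in $\mathbb W$. ∎

## 4. Second-order sufficient optimality conditions

In this section $\bar u$ is *strongly stationary*. This means that there are

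$$
p\in W^{1,r'}(0,T;V^*)\cap L^{r'}(0,T;W^{1,q'}_D(\Omega)),\qquad \lambda\in L^{r'}(0,T;L^{nq/(nq-n-q)}(\Omega))
$$

such that

$$
-\dot p+A^*p+\lambda=\partial_yJ(\bar y,\bar u),\qquad p(T)=0,\tag{4.1a}
$$

$$
f'_+(\bar y)\,p\le\lambda\le f'_-(\bar y)\,p\quad\text{a.e. in }Q,\tag{4.1b}
$$

$$
B^*p+\partial_uJ(\bar y,\bar u)=0.\tag{4.1c}
$$

If $B$ has dense range in $X$, every local minimizer has this property [11, Theorems 5.3 and 6.7]. We do not use that fact. We abbreviate $J':=J'(\bar y,\bar u)$ and $J'':=J''(\bar y,\bar u)$.

The next hypothesis combines Assumptions 4.6 and 4.9 of [2].

**Assumption 4.1.** For each $a\in\mathcal N$ there are numbers $0<\delta_a<\rho_a$ with the following properties, where $\inf\emptyset=\infty$.

1. $\inf_{a\in\mathcal N}\delta_a>0$ and $\inf_{a\in\mathcal N}(\rho_a-\delta_a)>0$.
2. $f$ is convex or concave on $(a-\rho_a,a+\rho_a)$. Almost everywhere on $\{0<|\bar y-a|<\delta_a\}$ we have $p\le0$ in the convex case and $p\ge0$ in the concave case.
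3. $f$ is twice continuously differentiable on $\{v\in\mathbb R:|v-a|\ge\delta_a/2\ \ \forall a\in\mathcal N\}$.

Under this assumption we set

$$
\begin{aligned}
\varepsilon_0&:=\min\Big\{1,\ \inf_{a\in\mathcal N}(\rho_a-\delta_a),\ \tfrac14\inf_{a\in\mathcal N}\delta_a\Big\}>0,\\
Q_{\mathfrak s}&:=\{(t,x)\in Q:|\bar y(t,x)-a|\ge\delta_a\ \ \forall a\in\mathcal N\},\\
K&:=\{v\in[-M,M]:|v-a|\ge\tfrac34\delta_a\ \ \forall a\in\mathcal N\}.
\end{aligned}
$$

The compact set $K$ lies in the interior of the set in Assumption 4.1.3. Let $\omega$ be the modulus of continuity of $f''$ on $K$, so that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. The Hessian of the Lagrangian is

$$
H(\eta,h):=J''(\eta,h)^2-b(\eta),\qquad b(\eta):=\int_{Q_{\mathfrak s}}p\,f''(\bar y)\,\eta^2 .
$$

By (2.1), Corollary 3.2 applies with $m=|p|$. Moreover, $f''(\bar y)$ is bounded on $Q_{\mathfrak s}$. Therefore

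$$
\int_Q|p|\,w^2\le C\|w\|_{\mathbb W}^2,\qquad\text{and}\qquad w_k\rightharpoonup w\text{ in }\mathbb W\ \Longrightarrow\ b(w_k)\to b(w).\tag{4.2}
$$

In particular, $H$ is a bounded quadratic form on $\mathbb W\times L^2(Q)$.

The kinks enter the proof only through the following lower bound.

**Lemma 4.2.** *Let Assumption 4.1 hold. Let $u\in U$ and $z:=S(u)-\bar y$ satisfy $\|z\|_{L^\infty(Q)}\le\varepsilon\le\varepsilon_0$. Then*

$$
J'(z,u-\bar u)\ge-\tfrac12\,b(z)-\omega(\varepsilon)\int_Q|p|\,z^2 .
$$

*Proof.* For $w\in\mathbb W^r$ we have

$$
\int_0^T\langle-\dot p+A^*p,w\rangle\,dt=\int_0^T\langle\dot w+Aw,p\rangle\,dt.
$$

This is the product rule if $w\in C^1([0,T];V)$, and it extends by density. Condition (4.1b) says that $\lambda s\ge p\,f'(\bar y;s)$ for all $s\in\mathbb R$. Thus (4.1) and the state equations give

$$
\begin{aligned}
J'(z,u-\bar u)&=\int_0^T\langle\dot z+Az-B(u-\bar u),p\rangle\,dt+\int_Q\lambda z\\
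&=\int_Q\Big(\lambda z-p\big(f(\bar y+z)-f(\bar y)\big)\Big)\ \ge\ -\int_Q p\,\mathcal R,
\end{aligned}
$$

where $\mathcal R:=f(\bar y+z)-f(\bar y)-f'(\bar y;z)$. We estimate $p\mathcal R$ almost everywhere, discarding one null set for each $a\in\mathcal N$.

At a point of $Q_{\mathfrak s}$, the segment from $\bar y$ to $\bar y+z$ lies in $K$. Taylor's formula gives $|\mathcal R-\frac12f''(\bar y)z^2|\le\omega(\varepsilon)z^2$.

At a point outside $Q_{\mathfrak s}$, we have $|\bar y-a|<\delta_a$ for some $a\in\mathcal N$. The segment then lies in $(a-\rho_a,a+\rho_a)$. Suppose that $f$ is convex there, so that $\mathcal R\ge0$. If $\bar y\ne a$, then $p\le0$ by assumption. If $\bar y=a$, then $f'_-(a)<f'_+(a)$, and (4.1b) forces $p\le0$. In the concave case the signs of $\mathcal R$ and $p$ are both reversed. Hence $p\mathcal R\le0$ outside $Q_{\mathfrak s}$, and integration proves the claim. ∎

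We can now state the second-order condition.

**Assumption 4.3.** At least one of the following holds.

(a) $J$ is twice continuously Fréchet-differentiable on $L^2(Q)\times L^2(Q)$. There is $\nu>0$ with $\partial_u^2J(\bar y,\bar u)(h,h)\ge\nu\|h\|_{L^2(Q)}^2$ for all $h\in U$. Moreover,

$$
H(S^{\bar u}h,h)>0\qquad\text{for all }h\in L^2(Q)\setminus\{0\}\text{ with }J'(S^{\bar u}h,h)=0.
$$

(b) There is $\kappa>0$ with $H(S'(\bar u;h),h)\ge\kappa\|h\|_{L^2(Q)}^2$ for all $h\in U$.

**Remark 4.4.** For objectives of the form $J(y,u)=g(y)+j(u)$, condition (a) is [2, Assumption 4.11]. We do not need this splitting. Condition (b) is [2, Assumption 4.14]. By density, the coercivity in (a) holds for all $h\in L^2(Q)$.

**Theorem 4.5.** *Let Assumption 2.1 hold, let $\bar u$ be strongly stationary, and let Assumptions 4.1 and 4.3 be satisfied. Then there are $\alpha,\varepsilon>0$ such that*

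$$
J(S(u),u)\ge J(\bar y,\bar u)+\alpha\|u-\bar u\|_{L^2(Q)}^2\tag{4.3}
$$

*for all $u\in U$ with $\|u-\bar u\|_{L^2(Q)}+\|S(u)-\bar y\|_{L^\infty(Q)}\le\varepsilon$. In particular, there is $R>0$ such that (4.3) holds whenever $\|u-\bar u\|_{L^r(0,T;L^2(\Omega))}<R$, and $\bar u$ is locally optimal for (P).*

*Proof.* The second assertion follows from the first, because $U\hookrightarrow L^2(Q)$ and $S:U\to L^\infty(Q)$ is continuous.

Suppose the first assertion is false. Then there are $u_k\in U$, with $y_k:=S(u_k)$ and $\sigma_k:=\|u_k-\bar u\|_{L^2(Q)}$, such that

$$
\sigma_k+\|y_k-\bar y\|_{L^\infty(Q)}\le\frac{\varepsilon_0}{k},\qquad J(y_k,u_k)<J(\bar y,\bar u)+\frac{\sigma_k^2}{k}.\tag{4.4}
$$

The strict inequality implies $\sigma_k>0$. We pass to the subsequence given by Proposition 3.4, keep the notation used there, and put $\eta:=S^{\bar u}h$.

The pairs $(z_k,h_k)$ are bounded in $\mathbb W\times L^2(Q)$. Taylor's formula for $J$ therefore reads

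$$
J(y_k,u_k)-J(\bar y,\bar u)=\sigma_kJ'(z_k,h_k)+\tfrac12\sigma_k^2J''(z_k,h_k)^2+o(\sigma_k^2).
$$

Together with (4.4), it gives the upper bound in

$$
-\tfrac12\,b(z_k)-o(1)\ \le\ \frac{J'(z_k,h_k)}{\sigma_k}\ \le\ -\tfrac12J''(z_k,h_k)^2+o(1).\tag{4.5}
$$

The lower bound is Lemma 4.2 divided by $\sigma_k^2$, combined with (4.2). Both outer terms are bounded, so $J'(z_k,h_k)\to0$. Passing to the weak limit, and comparing the outer terms, we obtain

$$
J'(\eta,h)=0,\qquad\limsup_{k\to\infty}H(z_k,h_k)\le0.\tag{4.6}
$$

*Case (a).* We have $z_k\to\eta$ in $L^2(Q)$, and $b(z_k)\to b(\eta)$ by (4.2). Since $J''$ is bounded on $L^2(Q)\times L^2(Q)$ and $h_k\rightharpoonup h$, it follows that

$$
H(z_k,h_k)=H(\eta,h_k)+o(1)=H(\eta,h)+\partial_u^2J(\bar y,\bar u)(h_k-h,h_k-h)+o(1).
$$

As $\|h_k-h\|_{L^2(Q)}^2\to1-\|h\|_{L^2(Q)}^2\ge0$, coercivity and (4.6) yield

$$
H(\eta,h)+\nu\big(1-\|h\|_{L^2(Q)}^2\big)\le0 .
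$$

If $h=0$, then $\eta=0$ and the left-hand side equals $\nu>0$. If $h\neq0$, then $H(\eta,h)>0$ because $J'(\eta,h)=0$. Either way we have a contradiction.

*Case (b).* The form $H$ is bounded on $\mathbb W\times L^2(Q)$, and $z_k-S'(\bar u;h_k)\to0$ in $\mathbb W$. Hence

$$
H(z_k,h_k)=H(S'(\bar u;h_k),h_k)+o(1)\ge\kappa+o(1),
$$

which contradicts (4.6). ∎

We close with a comparison to [2]. By Remark 4.4, case (a) of Theorem 4.5 contains [2, Theorem 4.13], and case (b) contains [2, Theorem 4.16]. No result proved in [2] has been used.

Semigroup and interpolation theory remain behind the facts quoted in Section 2, as they do in [2], but they play no further role. The work done in [2, Section 3 and Appendix A] is replaced by Lemmas 3.1 and 3.3 and Proposition 3.4. We do not recover the Bouligand-differentiability of $S$ with values in $\mathbb W^r$ [2, Theorem 3.4], because the sufficiency theorems do not need it. The last convergence in Proposition 3.4 is a weaker substitute, and it is used only in case (b).

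The expansion in terms of the linearized state [2, Lemma 4.10] and the improved integrability of $p$ are not required. Neither is the first-order inequality for all directions in $L^2(Q)$, since criticality of the limit direction is read off from (4.5).

## References

[1] H. Amann. *Linear and Quasilinear Parabolic Problems, Vol. I.* Birkhäuser, Basel, 1995.

[2] L. M. Betz. Second-order sufficient optimality conditions for optimal control of non-smooth, semilinear parabolic equations. Preprint 2018-11, UA Ruhr Zentrum für partielle Differentialgleichungen. Journal version in *SIAM J. Control Optim.*, 57, 2019. All numbers and comparisons refer to the preprint.

[3] T. Betz and C. Meyer. Second-order sufficient optimality conditions for optimal control of static elastoplasticity with hardening. *ESAIM Control Optim. Calc. Var.*, 21:271–300, 2015.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, New York, 2000.

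[5] E. Casas and F. Tröltzsch. Second order optimality conditions and their role in PDE control. *Jahresber. Dtsch. Math.-Ver.*, 117:3–44, 2015.

[6] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065, 2019.

[7] C. Clason, V. H. Nhu, and A. Rösch. No-gap second-order optimality conditions for optimal control of a non-smooth quasilinear elliptic equation. *ESAIM Control Optim. Calc. Var.*, 27:62, 2021.

[8] G. Dore. $L^p$ regularity for abstract differential equations. In *Functional Analysis and Related Topics*, Lecture Notes in Math. 1540, pages 25–38. Springer, Berlin, 1993.

[9] N. V. Krylov. Itô's formula for the $L_p$-norm of stochastic $W^1_p$-valued processes. arXiv:0806.1557, 2008.

[10] K. Kunisch and D. Wachsmuth. Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM Control Optim. Calc. Var.*, 18:520–547, 2012.

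[11] C. Meyer and L. M. Susu. Optimal control of nonsmooth, semilinear parabolic equations. *SIAM J. Control Optim.*, 55:2206–2234, 2017.

[12] V. H. Nhu. On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control. arXiv:2009.12124, 2020.

[13] J. Simon. Compact sets in the space $L^p(0,T;B)$. *Ann. Mat. Pura Appl. (4)*, 146:65–96, 1987.

[14] B. Vexler. Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. arXiv:2611.36641, 2026.
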